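# Worst-case Message Length of Linear Asynchronous Solvers for Linear Equations with Laplacian Sparse Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang et al. solve Laplacian sparse linear equations synchronously with two or four scalars per link, and they leave asynchronous communication open. In this paper, the limits of such an extension are studied for linear time-invariant algorithms in which each of $n$ agents chooses its coefficients from its own row. For instantaneous half-duplex links, an algorithm with four scalars per link is constructed. With a step size that depends only on the number of edges, it solves every nonsingular system whenever each link is activated infinitely often. For order-preserving delays and losses with an unknown bound, messages of constant length are proved insufficient. On certain graphs of maximum degree three, a solver that is asymptotically stable without delays and has bounded states with them needs $\Omega(n)$ scalars per message, even for positive definite systems. This matches the cost of sending the whole vector. If only the estimates from the zero initial state must be bounded, uniformly for each delay bound, then $\Omega(n/\log n)$ scalars are still needed for general nonsingular systems.

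*Keywords:* distributed method, linear equations, asynchronous iteration, communication lower bound

## 1. INTRODUCTION

Many computations in networked systems reduce to a sparse equation $Ax=b$ whose rows belong to different agents. In a large network, it is desirable both to keep the messages short and to avoid coordinating their timing.

Existing algorithms address these goals separately. In [1], the agents average their estimates and project onto their own equations. Ref. [2] extends this method to asynchronous updates and delays, and [3] makes the transmissions event-triggered. In all three, a message contains an estimate of the entire vector. In [4], Laplacian sparsity is used to obtain a gradient algorithm with two scalars per link and an approximated Newton algorithm with four. Both are synchronous, and [4] closes by asking for communication-efficient algorithms whose channels follow their own clocks.

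The general theory of asynchronous iterations does not answer this question. In [5], the iteration $x\leftarrow Tx+c$ is shown to converge under all chaotic schedules exactly when $\rho(|T|)<1$. This tests one iteration and leaves room for others with auxiliary variables. In [6], gradient methods tolerate delays through a step size that depends on the delay bound. The delay-free step sizes in [7] are for methods that exchange full vectors. We are not aware of a published lower bound on message length for delay-independent solvers.

In this paper, we show that the answer depends on the kind of asynchrony. Four scalars suffice on instantaneous half-duplex links with arbitrary clocks (Theorem 1). Under unknown delays, the full-vector method is worst-case optimal up to a constant among internally stable linear solvers (Theorem 2). It is optimal up to a logarithm among externally stable ones (Theorem 3). The lower bounds allow any finite local memory and communication between all pairs of agents.

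The lower bounds rest on a structural result: stability under delays forces each neutral mode to be a Perron mode of an invariant cone. A mode shared by several agents then occupies one message coordinate at each of them. The closest precedent is Protasov's spectral criterion for a common invariant cone [8]. Here the cone has to be extracted from order-preserving schedules and from agents with memory.

Sections 2 and 3 give the preliminaries and the model. The results are presented in Section 4 and compared in Section 5. Section 6 concludes, and Sections 7 and 8 prove the lower bounds.

## 2. Preliminaries

### 2.1. Laplacian Sparse Matrix

Let $\mathcal G$ be a connected undirected graph on $V=\{1,\dots,n\}$, $n\ge2$, with neighbor sets $N_i$. A matrix $A$ is *Laplacian sparse* on $\mathcal G$ if $a_{ij}=0$ whenever $j\notin N_i\cup\{i\}$. A *link* is an ordered pair of distinct agents.

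The spectral radius is denoted by $\rho$. We often use that $\rho(M)\le1$ exactly when the traces of the powers of $M$ are bounded.

### 2.2. Known Results

**Lemma 1** (Kirchheim, Kopecká and Müller [9], after scaling)**.** *For all $\mu,d$ there is $\Lambda(\mu,d)\ge1$ with the following property. Given subspaces $L_1,\dots,L_\mu\subset\mathbb R^d$ and points $u,u'$, there is a differentiable function $\Phi$ with $\Lambda$-Lipschitz gradient such that $\Phi(u')-\Phi(u)=\|u'-u\|^2$ and $\nabla\Phi(L_l)\subset L_l$ for all $l$.*

**Lemma 2** (Gallager [10])**.** *There is $\delta>0$ such that, for every large $N$ divisible by six, some $N/2\times N$ zero-one matrix has three ones per column and six per row, and any fewer than $\delta N$ of its columns are independent over $\mathbb F_2$.*

Such columns have an odd minor, so they are also independent over $\mathbb R$.

We also use that a Borel function on $\mathbb R^d$ is *approximately continuous* at almost every point. That is, for each $\varepsilon>0$, the set where it is within $\varepsilon$ of its value at the point has density one there.

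## 3. Problem Formulation

Agent $i$ knows $\mathcal G$, the row $A_i$ and the entry $b_i$, and it must find $x_i$. A *linear solver* has the form

$$
\begin{aligned}
z_i(t+1)&=E_iz_i(t)+\sum_{j\ne i}F_{ij}\,m_j(\tau_{ij}(t))+B_ib_i,\\
m_i(t)&=C_iz_i(t)\in\mathbb R^{k_i},\qquad \hat x_i(t)=H_iz_i(t).
\end{aligned}\tag{1}
$$

The message $m_i$ lists all scalars that agent $i$ sends to anyone.

**Assumption 1.** *The matrices $E_i,F_{ij},B_i,C_i,H_i$ have arbitrary fixed finite sizes and are Borel functions of $A_i$.*

A *schedule* with delay bound $D$ assigns to each link $e$ a nondecreasing function $\tau_e:\mathbb Z\to\mathbb Z$ with $t-D\le\tau_e(t)\le t$. Thus a message may be late, reused or lost, but it is never read after a newer one. The *initial history* is $(z(-D),\dots,z(0))$.

Without delays, (1) reads $z(t+1)=Tz(t)+Bb$, $\hat x=Hz$, where $B$ and $H$ are block diagonal.

**Definition 1.** *For a nonsingular $A$, a solver is*

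1. *correct if, without delays and from the zero state, $\hat x(t)\to A^{-1}b$ for every $b$;*
2. *internally stable if $\rho(T)<1$ and, for $b=0$, the state is bounded for every schedule and every initial history;*
3. *externally stable if, for each $b$ and $D$, the estimates from the zero history are bounded uniformly over time and over schedules with delay bound $D$.*

**Remark 1.** A solver whose state always converges to a limit determined by $(A,b)$ is internally stable. External stability also admits conserved quantities, nonunique multipliers and unbounded running sums.

**Example 1.** The gradient algorithm of [4] with a fixed step size has the form (1). So does its approximated Newton algorithm, with two time steps per iteration.

## 4. Communication-efficient Algorithm and Lower Bounds

### 4.1. Algorithm for Links with Their Own Clocks

**Assumption 2.** *At each time, an arbitrary set of links along edges of $\mathcal G$ is activated. An activated link delivers the sender's current packet, which the receiver keeps until the next one. Every such link is activated infinitely often, and the two directions of an edge are never activated at the same time.*

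For $j\in N_i$, let $y_{ij}\in\mathbb R^2$ be agent $i$'s copy of the pair $x_i,x_j$, ordered by index, and let $y_i=(y_{ij})_{j\in N_i}$. Let $\Pi_i$ be the orthogonal projection onto the affine set of those $y_i$ that are copied from a vector $x$ with $A_ix=b_i$. Following the penalty formulation of [4], put

$$
f(y)=\frac12\sum_i\|y_i-\Pi_iy_i\|^2+\frac12\sum_{\text{edges }\{i,j\}}\|y_{ij}-y_{ji}\|^2 .
$$

The idea is that an agent changes $y_{ij}$ only by proposing a value $p_{ij}$ to agent $j$ and receiving it back. Agent $i$ holds the pairs $(p_{ji},y_{ij})$ last received. Its packet to $j$ overwrites the pair held by $j$ as follows:

$$
p_{ij}\leftarrow y_{ij}-\alpha\big[(y_i-\Pi_iy_i)_j+y_{ij}-p_{ji}\big],\qquad y_{ji}\leftarrow p_{ji}.\tag{2}
$$

This has the form (1) with $E_i=0$ and four scalars per link. No agent needs to know whether a packet has been delivered.

**Theorem 1.** *Let $\mathcal G$ have $g$ edges, and let $0<\alpha\le1/(400g\Lambda(4g,6g))$. Under Assumption 2, for every nonsingular Laplacian sparse $A$, every $b$ and all initial values, the copies in (2) converge to the corresponding entries of $A^{-1}b$. If the gaps between activations of each link are bounded, the rate is linear.*

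*Proof.* Write $f=\frac12\|u\|^2$ with $u=Ry-c\in\mathbb R^{6g}$. The matrix $R$ has $\mu=4g$ columns $R_l$, with $\|R_l\|^2\le2$ and $\|R\|^2\le3$. Since $A$ is nonsingular, $R$ is injective and $c$ lies in its range. Let $\Lambda=\Lambda(4g,6g)$ and $d(t)=y(t)-y(t-1)$.

Suppose that $j\to i$ is activated at time $t$, and that the preceding activation on this edge was $i\to j$, at time $s$. Then $y_{ij}$ changes by $-\alpha\nabla_{y_{ij}}f(\hat y)$, where $\hat y$ is $y(s-1)$ with $y_{ji}$ replaced by $y_{ji}(s)$. For each of the two coordinates $l$ of $y_{ij}$, call this a *write* $w$, with times $s_w=s$, $t_w=t$ and increment $-\alpha\gamma_w$.

A repeated activation of $j\to i$ does not change $y$. The first activation on an edge gives exceptional writes, whose increments $-\alpha\gamma_w$ are fixed by the initial values. For these, put $s_w=0$.

Define $\varepsilon_w=R_l^Tu(t_w-1)-\gamma_w$. For an ordinary write, $\|\hat y-y(s_w)\|\le\|d(s_w)\|$, so

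$$
\varepsilon_w^2\le4\|u(t_w-1)-u(s_w)\|^2+12\|d(s_w)\|^2.\tag{3}
$$

For an exceptional write, the last term is replaced by a constant depending on the initial values. Let $\Delta_0$ be the sum of these constants.

Apply Lemma 1 to $L_l=R_l^\perp$ and the points $u(s),u(t)$. Comparing any $u$ with its projection on $L_l$ gives $|R_l^T\nabla\Phi(u)|\le\Lambda|R_l^Tu|$. Taylor's inequality, summed over the steps, yields

$$
\begin{aligned}
\|u(t)-u(s)\|^2&\le\Lambda\sum_{s<t_w\le t}\Big(\alpha|\gamma_w||\gamma_w+\varepsilon_w|+\tfrac32\alpha^2\gamma_w^2\Big)\\
&\le\Lambda\alpha\sum_{s<t_w\le t}(2\gamma_w^2+\varepsilon_w^2).
\end{aligned}\tag{4}
$$

Let $\Gamma=\sum\gamma_w^2$ and $\Delta=\sum\varepsilon_w^2$ over the writes up to time $t$. For each coordinate, the intervals $[s_w,t_w]$ are disjoint. Hence (3) and (4) give

$$
\Delta\le4\mu\Lambda\alpha(2\Gamma+\Delta)+12\mu\alpha^2\Gamma+\Delta_0 .
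$$

By the choice of $\alpha$, we get $\Delta\le\Gamma/4+2\Delta_0$. Therefore

$$
f(y(t))-f(y(0))\le\sum_w\Big(-\alpha\gamma_w(\gamma_w+\varepsilon_w)+\tfrac32\alpha^2\gamma_w^2\Big)\le-\frac{\alpha\Gamma}4+\alpha\Delta_0 .
$$

So $\Gamma$ and $\Delta$ stay bounded, and $u(t)$ is a Cauchy sequence by (4). Every coordinate is written infinitely often and $\gamma_w+\varepsilon_w\to0$, so $R^Tu(\infty)=0$. Thus $u(\infty)=0$ and $y$ converges to the solution. The proposals converge as well.

For a fixed bound on the gaps, the admissible activation sequences form a compact shift-invariant set. Along each of them, the error transition matrix tends to zero. By compactness, its norm falls below $1/2$ at some time within a uniform bound. Repeating this gives the linear rate. □

### 4.2. Lower Bounds under Unknown Delays

In the next two theorems, the solver may use every link, including those outside $\mathcal G$.

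**Theorem 2.** *There is $c>0$ such that, for every large $n$, some connected graph on $n$ vertices of maximum degree three has the following property. Suppose that a solver satisfying Assumption 1 is correct and internally stable for all symmetric positive definite Laplacian sparse matrices with entries in $[-3,3]$. Then $k_i\ge cn$ for at least $cn$ agents.*

**Theorem 3.** *There is $c>0$ such that, for every large $n$, some connected graph on $n$ vertices of maximum degree three has the following property. Suppose that a solver satisfying Assumption 1 is correct and externally stable for all nonsingular Laplacian sparse matrices with entries in $[-1,1]$. Then $k_i\ge cn/\log n$ for at least $cn/\log n$ agents.*

The upper bound is the method of [1, 2]. We verify it in the present model.

**Proposition 1.** *On every connected graph, a solver with $k_i=n$ is correct, internally stable and externally stable for all nonsingular $A$.*

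*Proof.* Let agent $i$ average its own vector with those received from $N_i$ and project the result onto $\{x:A_ix=b_i\}$. Each error is a convex combination of products of orthogonal projections applied to initial errors.

For $t\ge2n(D+1)$, one product, of weight at least $n^{-t}$, contains the projection of every agent. Its norm is less than one because $\ker A=0$. There are finitely many products of a given length. So, over a fixed time, the largest error in the history contracts by a factor independent of the schedule. □

## 5. Algorithm Comparison

Table 1 counts scalars per link when only the edges of $\mathcal G$ are used. At degree three, a message of length $k_i$ puts at least $k_i/3$ scalars on some link.

Table 1: Worst-case communication per link

| Solver | Communication | Scalars |
|---|---|---|
| Gradient and Newton algorithms [4] | synchronous | 2 and 4 |
| Algorithm (2) | own clocks, instantaneous, half-duplex | 4 |
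| Projection method [1, 2] | unknown bounded delays | $n$ |
| Any correct, internally stable solver (1) | unknown bounded delays | $\Omega(n)$ |
| Any correct, externally stable solver (1) | unknown bounded delays | $\Omega(n/\log n)$ |

**Remark 2.** The lower bounds do not cover algorithms that use a known delay bound [6], run a synchronizer [11], vary their coefficients in time, or choose coefficients from other agents' rows. The hard matrices approach a singular one, so nothing is claimed under a fixed bound on the condition number.

## 6. Conclusions

In this paper, the constant message length of [4] was retained on instantaneous half-duplex links with arbitrary clocks. Under unknown delays, it was shown to be unattainable by linear time-invariant solvers with row-local coefficients, and the worst-case length was determined to be $\Theta(n)$ for internally stable solvers. Three questions remain: a practical step size in Theorem 1, the case of instantaneous full-duplex links, and the logarithm in Theorem 3.

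## 7. Proof of Theorem 2

A *network* consists of a finite-dimensional real space $Z=\bigoplus_iZ_i$, a block diagonal matrix $E$, and a matrix $K$ with zero diagonal blocks. Let $P_i$ be the projection on $Z_i$, and let $K_e=P_iKP_j$ for the link $e$ from $j$ to $i$. The trajectories obey

$$
z(t+1)=Ez(t)+\sum_eK_ez(\tau_e(t)).
$$

For $b=0$, the solver (1) is a network with $T=E+K$ and $\operatorname{rank}(KP_i)\le k_i$.

For $U\subset V$, let $X_U$ be the principal submatrix of $X$ on the agents in $U$, padded with zeros when needed. Let $\nu(U)$ be the algebraic multiplicity of the eigenvalue $1$ of $T_U$.

A schedule has period $p$ if $\tau_e(t+p)=\tau_e(t)+p$. A network is *tame* if, for every periodic schedule, the period map on histories has spectral radius at most one. Internally stable solvers give tame networks, and limits of tame networks are tame.

A *subnetwork* is a subspace invariant under $E$, $K$ and all $P_i$. A nonzero network is *simple* if it has no proper nonzero subnetwork. Every network is block triangular with simple diagonal *factors*, and the factors of a tame network are tame. In a simple network with $K\ne0$,

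$$
K_eE^au=0\ \text{ for all }e\text{ and }a\ge0\quad\Longrightarrow\quad u=0,\tag{5}
$$

because these vectors form a proper subnetwork.

In Lemmas 3–6, the network is simple and tame, and $K\neq0$.

**Lemma 3.** *The sums $G_h=\sum_{a=0}^{h-1}E^a$ are bounded. Hence $\rho(E)\le1$, $I-E$ is invertible, and the Cesàro means of $E^h$ tend to zero.*

*Proof.* Consider schedules that read only nonnegative times from time zero on, and let $M_t$ map $z(0)$ to $z(t)$. The first $t$ steps can be repeated periodically, so $|\operatorname{tr}M_t|\le\dim Z$. Let $\mathcal J$ be the span of the increments $J=M_{t+1}-M_t$ over all these schedules.

From time $t+1$, continue for $h$ steps in two ways. In the first, all links read $z(t)$. In the second, link $e$ reads $z(t+1)$ instead. The resulting maps differ by $G_hK_eJ$. This matrix therefore lies in $\mathcal J$, and its trace is bounded in $h$.

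Let $\mathcal I$ be the span of the matrices $E^aK_eJ$. Since $G_hE^a=G_{h+a}-G_a$, we have $\mathcal I\subset\mathcal J$, and $\operatorname{tr}(G_hX)$ is bounded for each $X\in\mathcal I$. It follows that $\mathcal{RI}\subset\mathcal I$, where $\mathcal R$ is the algebra generated by $E$, the $K_e$ and the $P_i$.

Suppose that $\|G_h\|\to\infty$ along a subsequence, with $G_h/\|G_h\|\to Q$. Then $Q\in\mathcal R$ is nonzero and block diagonal. For $X\in\mathcal I$ and all $R\in\mathcal R$, we have $\operatorname{tr}(RXQ)=0$, so every $RXQ$ is nilpotent. If $XQu\ne0$, simplicity gives an $R$ with $RXQu=u$, which is impossible. Thus $XQ=0$.

Choose a nonzero $y$ in the range of $Q$ and in a single $Z_i$. As $T-I\in\mathcal J$, we have $K_eE^a(T-I)y=0$ for all $e,a$, so $Ty=y$ by (5). Comparing blocks gives $Ey=y$ and $K_ey=0$ for all $e$. This contradicts (5). □

Define the static gains $S_e=(I-E)^{-1}K_e$ and $S=\sum_eS_e$.

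**Lemma 4.** *There are sets $\mathcal M_\ell$, $\ell\ge1$, of polynomials in the $S_e$ such that*

1. *$0$, $S$ and every $S_e$ belong to $\mathcal M_1$;*
2. *$\mathcal M_\ell\mathcal M_{\ell'}\subset\mathcal M_{\ell+\ell'}$;*
3. *$M\in\mathcal M_\ell$ implies $S^\ell-M\in\mathcal M_\ell$;*
4. *every member has spectral radius at most one.*

*Proof.* A *pass* maps a word $(u_1,\dots,u_q)$ of vectors to the word with letters $u'_a=\sum_eS_eu_{\phi_e(a)}$, $1\le a\le q'$, where each $\phi_e$ is nondecreasing. We first show that any composition of passes from $Z^2$ to $Z^2$ has spectral radius at most one.

Let the letters be states at increasing times, the last being the current state. For $a=1,\dots,q'$ in turn, let each link $e$ read $u_{\phi_e(a)}$ for $h_a$ steps. The states at the ends of these intervals are

$$
u'_a=E^{h_a}u'_{a-1}+(I-E^{h_a})\sum_eS_eu_{\phi_e(a)},\qquad u'_0=u_q .
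$$

The next pass reads these later states, so order is preserved. Each choice of holding times thus gives a map of $Z^2$ that a periodic schedule repeats. Its trace has modulus at most $2\dim Z$.

This map is affine in each $E^{h_a}$ separately. Averaging the holding times independently over long intervals replaces every $E^{h_a}$ by zero in the limit, by Lemma 3. So the trace bound holds for every composition of passes, including the powers of a given one. This proves the claim.

Let $\mathcal M_\ell$ consist of the $M$ for which some $\ell$ passes map $(u,u')$ to the single letter $(S^\ell-M)u+Mu'$. Part 1 is immediate. Reversing every word gives part 3.

Finally, prepend to each new word a letter computed only from the first letter of the preceding word. This gives the composition

$$
(u,u')\mapsto\big(S^\ell u,\ S^\ell u+M(u'-u)\big),
$$

which proves part 2. Taking $u=0$ proves part 4. □

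**Lemma 5.** *For $U\subset V$, $|\lambda|>1$ and $|\zeta|\le1$, the matrix*

$$
X(\lambda,\zeta)=(\lambda I-E)^{-1}\big(K_U+\zeta(K-K_U)\big)
$$

*has spectral radius at most $1/|\lambda|$. Moreover, $\nu(U)$ is the algebraic multiplicity of the eigenvalue $1$ of $S_U$.*

*Proof.* Use the constant delay $h$ on links inside $U$ and $h+a$ elsewhere. Tameness gives $\det(I-\lambda^{-h}X(\lambda,\lambda^{-a}))\ne0$ for $|\lambda|>1$.

Let $|\lambda_0|=1$, where $\lambda_0$ is neither a root of unity nor an eigenvalue of $E$. Put $\lambda=\lambda_0e^{\xi/h}$ and let $h\to\infty$ with $\lambda_0^h\to1$. By Hurwitz's theorem, $\det(I-e^{-\xi}X(\lambda_0,\lambda_0^{-a}))\neq0$ for $\operatorname{Re}\xi>0$. As $a\ge0$ is arbitrary, $\rho(X(\lambda_0,\zeta))\le1$ whenever $|\zeta|=1$.

The function $\operatorname{tr}\big((\lambda X)^\ell\big)$ is polynomial in $\zeta$ and rational in $\lambda$, with no pole in $1<|\lambda|\le\infty$. The maximum principle in each variable bounds its modulus by $\dim Z$. This proves the first assertion.

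Next, $\nu(U)$ is the order of vanishing of $\det(I-X(\lambda,0))$ at $\lambda=1$. An eigenvalue of $X(\lambda,0)$ that tends to $1$ has a Puiseux expansion

$$
\sigma(\lambda)=1+\beta(\lambda-1)^\kappa+\cdots .
$$

The bound $|\sigma(\lambda)|\le1/\lambda$ for real $\lambda>1$ gives $\beta\neq0$ and $\kappa\le1$.

If $\kappa<1$, the distinct leading coefficients of the conjugate branches sum to zero. Along a suitable ray from $1$ into $\operatorname{Re}\lambda>1$, one branch then has real part greater than one, a contradiction. Thus each such eigenvalue contributes order exactly one. □

**Lemma 6.** *Let $\bar S$ be a simple factor of the network $(Z,0,S)$, and let $W$ be the set of agents at which its space is nonzero. If $1$ is an eigenvalue of $\bar S_U$ for some $U$, then $W\subset U$ and $1$ is an algebraically simple eigenvalue of $\bar S$.*

*Proof.* We work in the factor and omit the bars. By Lemma 5, the polynomials $\zeta\mapsto\det\big(I-s(S_U+\zeta(S-S_U))\big)$ have no zero in the unit disc for $0<s<1$. Their limit at $s=1$ vanishes at $\zeta=0$, so it vanishes identically by Hurwitz's theorem. Hence $Sv=v$ for some real $v\ne0$.

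Let $\mathcal M$ be the convex hull of $\bigcup_\ell\mathcal M_\ell$. It is a semigroup with bounded traces, so its members have spectral radius at most one. The convex set $O=\mathcal Mv$ contains $0$ and $v$, and $v-O=O$ by Lemma 4. If $-\varepsilon v\in O$ with $\varepsilon>0$, then $(1+\varepsilon)v\in O$, which is impossible.

The cone generated by $O$ is therefore not the whole space, and neither is its closure $\mathcal C$. Every $S_e$ preserves $\mathcal C$. By simplicity and (5), the vectors $S_{e_\ell}\cdots S_{e_1}y$, $\ell\ge1$, span the space whenever $y\ne0$. So $\mathcal C$ contains no line. Order the space by $\mathcal C$. The rest is the usual Perron–Frobenius argument.

If $0\ne y\ge0$ and $Sy\le y$, then $0\le S_{e_\ell}\cdots S_{e_1}y\le y$ for all products. These vectors span, so

$$
0\ne y\ge0,\quad Sy\le y\quad\Longrightarrow\quad y\in\operatorname{int}\mathcal C.\tag{6}
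$$

In particular, $v$ is interior. A plane of fixed vectors through $v$ would contain a nonzero boundary point of $\mathcal C$, contrary to (6). Also, $S$ preserves the compact neighborhood $[-v,v]$ of zero, so its powers are bounded. Thus the eigenvalue $1$ is algebraically simple.

Suppose that $i\in W\setminus U$. The vectors $S_U^\ell v$ decrease to some $v'\ge0$ with $S_Uv'=v'$, and $y=v-v'\ge0$ satisfies $Sy\le y$.

If $y=0$, then $P_iv=0$. The positive operator $SP_i$ then vanishes at an interior point, so it is zero, contrary to (5). Hence $y$ is interior by (6), and $v'\le(1-\varepsilon)v$ for some $\varepsilon>0$. Applying $S_U^\ell$ and taking the limit gives $v'=0$. Therefore $S_U^\ell\to0$, contradicting the hypothesis. □

We now return to arbitrary networks.

**Lemma 7.** *Every tame network has a list of nonempty sets $W_1,\dots,W_q\subset V$, called supports, with repetitions allowed, such that*

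$$
\nu(U)=\#\{a:W_a\subset U\},\qquad \operatorname{rank}(KP_i)\ge\#\{a:i\in W_a,\ |W_a|\ge2\}
$$

*for all $U$ and $i$.*

*Proof.* Multiplicities add over factors, and the rank of a block triangular matrix is at least the sum of its diagonal ranks. So we may assume that the network is simple. If $K=0$, it lives at one agent $i$, and we list $\{i\}$ exactly $\nu(V)$ times.

Otherwise, Lemma 5 lets us replace the network by $(Z,0,S)$, which has the same $\nu$ and the same ranks. List the set $W$ of each simple factor $\bar S$ that has eigenvalue $1$. Lemma 6 gives the first formula. The second holds because $\bar SP_i\ne0$ for $i\in W$, by (5). □

We will use the following consequence. Suppose that $r$ supports each contain at least $d\ge2$ out of $N$ marked agents. Counting incidences shows that

$$
k_i\ge\frac{rd}{2N}\quad\text{for at least } d/2 \text{ marked agents.}\tag{7}
$$

**Lemma 8.** *Let $(T_s,B_s,H_s,A_s)\to(T_0,B_0,H_0,A_0)$ as $s\to\infty$, with $\sum_tH_sT_s^tB_s=A_s^{-1}$ for $s\ge1$. If the eigenvalue $1$ of each $T_s$, $s\ge1$, has algebraic multiplicity $\nu$, then its multiplicity for $T_0$ is at least $\nu+\dim\ker A_0$.*

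*Proof.* In an orthonormal basis, $T_s$ is block triangular with a middle block that gives a minimal realization $(\bar T_s,\bar B_s,\bar H_s)$. Pass to a subsequence on which the block sizes are constant and the bases converge.

Convergence of the series and minimality imply $\rho(\bar T_s)<1$, so $A_s^{-1}=\bar H_s(I-\bar T_s)^{-1}\bar B_s$. Let $r=\dim\ker A_0$. As $r$ singular values of $A_s^{-1}$ diverge, $r$ singular values of $I-\bar T_s$ tend to zero. The limit of the middle block thus contributes at least $r$, and the other blocks retain at least $\nu$. □

*Proof of Theorem 2.* Let $N$ be the largest multiple of six with $14N\le n$, and let $Y$ be the matrix of Lemma 2. Using three partial sums per row, rewrite $Yw=0$ as equations with three terms each and coefficients $\pm1$. Build the graph as follows.

- Each equation gets a triangle, with one vertex for each occurrence of an unknown.
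- Each unknown gets a path with one vertex per occurrence, joined to that occurrence. The path of an original unknown $w_j$ is extended by a marked vertex $p_j$. All edges in this item are *copy edges*.
- Each $p_j$ is joined to a new vertex $q_j$.

This uses $14N$ vertices. Add $n-14N$ padding vertices, and run one path through them and the $q_j$. The graph is connected and has maximum degree three.

For $1<\eta<2$ and $\theta\in[\eta,2]^N$, define the symmetric matrix $A(\theta)$ by

$$
\begin{aligned}
x^TA(\theta)x={}&\sum_{\text{triangles}}(\pm x_a\pm x_b\pm x_c)^2+\sum_{\text{copy edges}}(x_a-x_b)^2+\sum_{\text{padding}}x_a^2\\
&+\sum_j\Big[(\theta_j-\eta)x_{p_j}^2+\eta\,(x_{p_j}-x_{q_j}/\eta)^2\Big],
\end{aligned}
$$

where each triangle carries the signs of its equation. This matrix is Laplacian sparse and positive semidefinite, with entries in $[-3,3]$. Its kernel is isomorphic to

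$$
\{w\in\ker Y:\ w_j=0\text{ whenever }\theta_j>\eta\}.\tag{8}
$$

Only row $p_j$ depends on $\theta_j$. Its nonzero entries are $-1,\ 1+\theta_j,\ -1$, which do not involve $\eta$. We can therefore choose $\eta$ as a point of approximate continuity of the coefficients of every marked agent, viewed as functions of its parameter. There are then numbers $\eta_s\downarrow\eta$ for which the coefficients at $A(\eta_s\mathbf 1)$ converge to those at $A_0=A(\eta\mathbf1)$.

The matrices $A(\eta_s\mathbf1)$ are positive definite, so the network at $A_0$ is tame. By (8), $\dim\ker A_0\ge N/2$. Lemmas 7 and 8 give at least $N/2$ supports at $A_0$.

Suppose that one of them, $W$, contains fewer than $\delta N$ marked agents. Put $\theta_j=\eta$ for $p_j\in W$, and $\theta_j=2$ otherwise. By (8) and Lemma 2, $A(\theta)$ is positive definite, so its network is tame and has $\nu(V)=0$. However, its rows in $W$ equal those of $A_0$. So the two networks have the same $T_W$, and Lemma 7 gives $\nu(V)\ge\nu(W)\ge1$, a contradiction.

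Every support thus contains at least $\delta N$ marked agents. By (7), at least $\delta N/2$ agents have $k_i\ge\delta N/4$. □

## 8. Proof of Theorem 3

An externally stable solver may have unstable modes that never reach the estimates. To remove them, take the smallest subnetwork containing the range of $B$, and form its quotient by its largest subnetwork inside $\ker H$. This *visible part* produces the same estimates from the zero history.

**Lemma 9.** *The visible part of an externally stable solver is tame.*

*Proof.* Assume that the network equals its visible part, and complexify it. Let $\pi$ be a schedule of period $p$, let $D$ exceed its delays, and let $\Psi$ be its period map. Suppose that $\Psi$ has an eigenvalue $\lambda$ with $|\lambda|>1$.

Call a history at time zero *reachable* if it is produced by the solver, started from zero at an earlier time, for some $b$ and some schedule that agrees with $\pi$ for $t\ge0$. An *observation* $\Omega$ maps a history to some $Hz(t)$, $t\ge0$, with $b=0$, under a schedule that agrees with $\pi$ for $t<0$.

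Insert $j$ periods of $\pi$ between two such schedules, and subtract the run started at time zero. The delay bound does not depend on $j$. By external stability, $\Omega\Psi^j\xi$ is bounded in $j$ for every observation $\Omega$ and reachable $\xi$. Taking the spectral component at $\lambda$ leaves two cases.

*Case 1: all observations annihilate a right eigenvector for $\lambda$.* Let $Y$ be the span of the increments $z(t+1)-z(t)$, $t\ge0$, over all continuations of this history. Then $HY=0$. The two continuations used in Lemma 3 show that $E^aK_eY\subset Y$. These spaces span a subnetwork inside $\ker H$, so $K_eY=0$.

Along $\pi$, we have $(\lambda-1)z(t)=z(t+p)-z(t)\in Y$ for $t\ge0$. Hence, for $t\ge D$, we have $z(t+1)=Ez(t)$, and $z(t)$ is annihilated by all $HE^a$ and $K_eE^a$. Such vectors form a subnetwork inside $\ker H$. Thus $z(t)=0$ for $t\ge D$, a contradiction.

*Case 2: a left eigenvector $\ell$ for $\lambda$ annihilates all reachable histories.* Let $\sigma$ be a schedule that agrees with $\pi$ from time zero on, and let $t\le0$. An *impulse* $y$ at time $t$ is the trajectory that is zero before $t$ and has $z(t)=y$. Write $w_\sigma(t)y$ for the value of $\ell$ on its history at time zero, and let $Y$ be the span of all the rows $w_\sigma(t)$. Comparing two consecutive starting times gives $YB=0$.

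Fix $\sigma,t,e,a$, and put $t_1=\min_{e'}\tau_{e'}(t)-1$ and $t_2=t_1-a-1$. Let $\sigma'$ agree with $\sigma$ from time $t$ on, and let all its links read time $\min(s,t_2)$ at times $s<t$. Let $\sigma''$ differ from $\sigma'$ only in that link $e$ reads time $t_1$ at time $t-1$. Both preserve order. An impulse $y$ at time $t_2+1$ has $z(t_1)=E^ay$, so

$$
w_{\sigma''}(t_2+1)-w_{\sigma'}(t_2+1)=w_\sigma(t)K_eE^a .
$$

Thus $YK_eE^a\subset Y$. The common kernel of all the rows in $YK_eE^a$, over all $e$ and $a$, is therefore a subnetwork containing the range of $B$. Hence $YK_e=0$.

It follows that $w_\pi(t-1)=w_\pi(t)E$ for $t\le-D$. For these $t$, the row $w_\pi(t)$ annihilates the ranges of all $E^aB$ and $E^aK_e$. These span a subnetwork containing the range of $B$, so $w_\pi(t)=0$.

A history at time $-jp$ acts through impulses in the following $D+1$ steps. Therefore $\ell\Psi^j=0$ for large $j$, a contradiction. □

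The visible part may change with the whole matrix, so the comparison used for Theorem 2 is no longer available. Instead, we use a highly singular matrix that looks generic to every set containing fewer than half of the marked agents.

*Proof of Theorem 3.* Let $N\ge8$ be a power of two, and let $r=N/4+1$. Let the columns of the $N\times r$ matrix $Y$ be the functions $1,\cos a\omega,\sin a\omega$, $1\le a\le N/8$, sampled at $\omega=2\pi j/N$. For $\theta\in(-1,1)^N$, the fast Fourier transform computes

$$
u\mapsto Y^T\operatorname{diag}(\theta)Yu
$$

by a real linear circuit with $O(N\log N)$ gates and coefficients in $[-1,1]$. The parameter $\theta_j$ occurs at a single marked gate, which has one incoming and one outgoing wire.

Delete the gates that lead to no output. Insert copy gates so that every node meets at most three wires, and every input and output meets one. Join each input to the corresponding output. The graph is connected, because every output depends on the constant-term input for some $\theta$.

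Give each gate its defining equation as its row. Give each input the row that selects the variable of its output. Attach a path of padding agents with identity rows to a marked gate. For large $n$, this gives exactly $n$ agents with $N=\Omega(n/\log n)$.

The kernel of the resulting matrix $A(\theta)$ is isomorphic to that of $Y^T\operatorname{diag}(\theta)Y$. So $A(\theta)$ is nonsingular for positive $\theta$, and hence for almost every $\theta$.

Let $L$ be the orthogonal complement of the sampled trigonometric polynomials of degree at most $N/4$. For $\theta\in L$, we have $\dim\ker A(\theta)=r$. A nonzero polynomial of this degree has at most $N/2$ zeros. Therefore the projection of $L$ onto any fewer than $N/2$ coordinates is surjective.

Call $U\subset V$ *small* if it contains fewer than $N/2$ marked agents. For small $U$, the multiplicity $\nu(U)$ is a Borel function of fewer than $N/2$ coordinates of $\theta$. The same holds for the coefficients of each agent. By surjectivity, almost every $\theta^0\in L\cap(-1,1)^N$ is a point of approximate continuity of all these functions, first in their own variables and hence in $\mathbb R^N$.

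Fix such a point. We can choose $\theta^s\to\theta^0$ such that $A(\theta^s)$ is nonsingular, the coefficients converge to those at $\theta^0$, and

$$
\nu_s(U)=\nu_0(U)\quad\text{for all small }U.\tag{9}
$$

Choose orthonormal bases of the spaces $Z_i$ that make the network at $\theta^s$ block triangular with three diagonal blocks, the middle one being its visible part. Pass to a subsequence on which the bases converge and all block sizes and multiplicities are constant. Let $\bar\nu_s$ and $\bar\nu_0$ refer to the middle block and its limit. Both networks are tame by Lemma 9, and both satisfy $\operatorname{rank}(KP_i)\le k_i$.

In each of the three blocks, multiplicities can only increase in the limit. So (9) forces $\bar\nu_s(U)=\bar\nu_0(U)$ for small $U$. By Lemma 7 and induction on $|U|$, each small set occurs equally often in the two lists of supports.

On the other hand, Lemma 8 gives $\bar\nu_0(V)\ge\bar\nu_s(V)+r$. The limit therefore has at least $r$ supports that are not small. By (7) with $d=N/2$, at least $N/4$ agents have $k_i\ge r/4>N/16$. □
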